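\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A butterfly effect in state dependent networks in critical loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider critically loaded generalised Jackson networks whose arrival and service rates are smooth positive functions of the diffusion-scaled queue lengths. The renewal primitives are nondegenerate and light-tailed. Suppose that, at some point where exactly one station is empty, the ratio of the service rate of a station feeding it to its own service rate has a nonzero derivative in the direction of reflection. We prove that, for initial states in the interior of the orthant near such a point, one extra customer at a suitable station changes the queue lengths by an amount of order $\sqrt n$, which is the order of the queue lengths themselves. It follows, for every initial state, that the limiting reflected diffusion is not a function of the Brownian limits of the primitives. It also follows that, when the primitives may be dependent, their functional central limit does not determine the heavy traffic limit of the network.
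\end{abstract}

\noindent{\it Keywords: State dependent networks, diffusion approximation, random time change, sensitive dependence, pathwise nonuniqueness}

\noindent{\it AMS Subject Classifications:} Primary 60K25; secondary 60F17, 60H10, 90B15

\section{Introduction}

The heavy traffic theory of single class networks rests on a continuity principle: on the diffusion scale, the queue lengths are a continuous function of the arrival, service and routing processes. A limit theorem for these primitives therefore yields one for the queues, whatever the dependence among the primitives, and a few customers more or less make no difference. Reiman \cite{Rei} used this principle for constant rates. Lee and Puhalskii \cite{LP} carried it over to networks in which each primitive process runs on a clock whose speed depends on the queue lengths. In their theorem the leading terms of the rates vary on the scale $n$, while the queues are of order $\sqrt n$, so state dependence survives only in the drift of the limit. A state dependent diffusion coefficient calls for rates that vary on the scale $\sqrt n$. It is natural to ask whether the continuity principle holds in that regime.

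In this paper, we show that it typically does not, even though the rates are smooth and positive and the Skorohod map is Lipschitz continuous. We assume a first order condition at one point of the boundary of the orthant, which we call a sensitive point. The condition is open and dense if all stations have exogenous arrivals and some station feeds another. It can hold for two exponential queues in tandem.

We take nondegenerate renewal primitives with exponential moments and run two copies of the network with the same primitives. The copies start in the interior of the orthant, near a sensitive point, and differ by one customer at a suitable station. Theorem \ref{main} says that, with high probability, their maximal difference up to a small time $t$ is $t^{1+o(1)}\sqrt n$. This has two consequences, both valid for every initial state. The limiting diffusion is not a measurable function of the Brownian limits of the primitives (Theorem \ref{weak}). Also, there are sequences of dependent primitives with the same Brownian limit for which the queue lengths have different limits in distribution (Theorem \ref{noinv}). If all rates are proportional to one function of the state, as they are for a single station, then the continuity principle does hold (Remark \ref{prop}).

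The mechanism is as follows. The extra customer makes the clocks of the flows through a station lag relative to one another by an amount $\eta$ of order $n^{-1/2}$. A lag $\eta$ changes the scaled queue lengths by about $\sqrt\eta$. This change oscillates rapidly and has little effect on the clocks. When the station empties, however, the current change is recorded in its cumulative idleness, and it then persists through the next busy period. A busy period of length $T$ thus alters the lag by about $T\sqrt\eta$. As with the equation $\dot\eta=\sqrt\eta$, the lag grows to about $t^2$ by time $t$, however small it was initially. The alterations have random signs, and the main difficulty is to show that they do not drive the lag to zero.

Diffusion limits for state dependent networks have been obtained by martingale methods. For models with stochastic intensities, see Yamada \cite{Yam}, Mandelbaum and Pats \cite{MP}, and Chapter 8 of Kushner \cite{Kus}. For renewal primitives, see Atar and Miyazawa \cite{AM} on a single queue and Miyazawa \cite{Miy} on networks. The convergence of the queue lengths in Proposition \ref{limit} is a result of this kind and is not claimed as new. Such results identify the law of the limit, and do not say whether the limits of the primitives determine it. Our limit equation is a reflected version of the multiple time change equations in Chapter 6 of Ethier and Kurtz \cite{EK}; their weak and strong solutions are discussed by Kurtz \cite{Kur}.

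Other failures of heavy traffic approximation have different causes, such as the multiclass structure in Dai and Nguyen \cite{DN}, or the many-server regime with a serve-the-longest-queue policy in Atar and Saha \cite{AS}. Bass and Burdzy \cite{BB} proved pathwise nonuniqueness for obliquely reflected Brownian motion in a quadrant. There the Skorohod problem itself has several solutions, whereas here it is well posed. The general plan of deriving nonuniqueness from separation over successive scales is used by Hess-Childs and Rowan \cite{HR} for equations with irregular drift, and is familiar from the study of spontaneous stochasticity in turbulence \cite{BGK}.

Section \ref{model} describes the model and the hypotheses. Section \ref{results} states and proves the main results. Section \ref{appl} applies them to non-Markovian primitives and gives examples. The appendix contains the proofs of the diffusion limit and of a coupling lemma.

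We write $\Ra$ for convergence in distribution in the Skorohod space, $|\cdot|$ for the Euclidean norm, and $e_j$ for the coordinate vectors. A function is of class $C^2_b$ if it is bounded and has bounded continuous derivatives of the first two orders. We put $\omega(u)=\sqrt{u\log(e+1/u)}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{The state dependent queueing network}\label{model}

\subsection{The network structure}

We use the model of \cite{LP}. The stations are indexed by $\K=\{1,\dots,K\}$, and those in $\cJ\subseteq\K$ have exogenous arrivals. The primitives are counting processes $N^A_j$, $j\in\cJ$, and $N^D_j$, $j\in\K$, with unit jumps, and routing processes $\Phi_j=(\Phi_{jl},\,l\in\K)$. Here $\Phi_{jl}(q)$ counts those of the first $q$ customers served at $j$ who proceed to $l$. Given rates $\lambda^n_j$, $\mu^n_j$ and a deterministic initial state, the queue-length vector satisfies
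\begin{equation}\label{net}
\begin{split}
Q^n(t)&=Q^n(0)+\sum_{j\in\cJ}e_jN^A_j\Bigl(\int_0^t\lambda^n_j(Q^n(s))\,ds\Bigr)
+\sum_{j\in\K}\bigl(\Phi_j(D^n_j(t))-e_jD^n_j(t)\bigr),\\
D^n_j(t)&=N^D_j\Bigl(\int_0^t\mu^n_j(Q^n(s))1_{\{Q^n_j(s)>0\}}\,ds\Bigr).
\end{split}
\end{equation}
For bounded rates these equations are solved uniquely, one jump at a time. Let $X^n=Q^n/\sqrt n$. Let $P=(p_{jl})$ be a substochastic matrix, $p_j=(p_{jl},\,l\in\K)$, and $R=\mathrm{Id}-P^T$. We denote by $W^n$ the collection of the processes
\[
\frac{N^A_j(nu)-nu}{\sqrt n},\qquad \frac{N^D_j(nu)-nu}{\sqrt n},\qquad
\frac{\Phi_j(\lfloor nu\rfloor)-p_jnu}{\sqrt n},\qquad u\ge0 .
\]

\subsection{Assumptions on the rates and the primitives}

We use the following conditions.
\begin{itemize}
\item[(A1)] The matrix $P$ has spectral radius less than one.
\item[(A2)] For $x\in\R^K_+$ and all large $n$,
\[
\lambda^n(\sqrt n\,x)=n\lambda(x)+\sqrt n\,\hat\lambda(x),\qquad
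\mu^n(\sqrt n\,x)=n\mu(x)+\sqrt n\,\hat\mu(x),
\]
where $\lambda,\hat\lambda,\mu,\hat\mu$ are of class $C_b^2$ and $\lambda(x)=R\mu(x)$. The functions $\mu_j$, $j\in\K$, and $\lambda_j$, $j\in\cJ$, are bounded below by a positive constant, and $\lambda_j=\hat\lambda_j=0$ for $j\notin\cJ$.
\item[(A3)] The primitives are mutually independent and do not depend on $n$. Each $N^A_j$ and $N^D_j$ is a renewal process. Its inter-renewal times are positive and have mean one, positive variance, and a moment generating function that is finite near zero. The routing decisions at station $j$ are i.i.d.\ with probabilities $p_{jl}$.
\end{itemize}
The identity $\lambda=R\mu$ expresses critical loading. We put $a=\hat\lambda-R\hat\mu$. Under (A3), $W^n\Ra W=(W^A,W^D,W^\Phi)$, which is a Brownian motion.

\begin{definition}\label{sens}
A point $x^*\in\R^K_+$ is \emph{sensitive} if exactly one of its coordinates, say $x_i^*$, vanishes, and for some $j\ne i$ with $p_{ji}>0$,
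\[
\nabla(\mu_j/\mu_i)(x^*)\cdot Re_i\ne0 .
\]
A station $l$ is then called \emph{influential} if $\partial_l(\mu_j/\mu_i)(x^*)\neq0$. There is always at least one such station.
\end{definition}

We rewrite \eqref{net} in terms of clocks, indexed by $k$. For the arrival clock of $j\in\cJ$ let $(N_k,\beta_k,\hat\beta_k,v_k)=(N^A_j,\lambda_j,\hat\lambda_j,e_j)$. For the service clock of $j\in\K$ let $(N_k,\beta_k,\hat\beta_k,v_k)=(N^D_j,\mu_j,\hat\mu_j,-Re_j)$. Let $U_{k,q}$ be the $q$th interval between the points of $N_k$, and let $\chi_{k,q}\in\mathbb Z^K$ be the change in the queue-length vector caused by the $q$th point. Put $\beta^n_k=\beta_k+\hat\beta_k/\sqrt n$ and
\begin{gather}
V^n_k(u)=\frac1{\sqrt n}\Bigl(\sum_{q\le N_k(nu)}\chi_{k,q}-v_knu\Bigr),\qquad
Y^n_j(t)=\frac1{\sqrt n}\int_0^t\mu^n_j(Q^n(s))1_{\{Q^n_j(s)=0\}}\,ds,\notag\\
\tau^n_k(t)=\int_0^t\beta^n_k(X^n(s))\,ds-
\begin{cases}Y^n_j(t)/\sqrt n&\text{for the service clock of }j,\\0&\text{for an arrival clock.}\end{cases}\label{clock}
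\end{gather}
The clocks $\tau_k^n$ are nondecreasing and uniformly Lipschitz continuous. By \eqref{net} and (A2),
\begin{equation}\label{free}
X^n=\psi^n+RY^n,\qquad
\psi^n(t)=X^n(0)+\int_0^ta(X^n(s))\,ds+\sum_kV^n_k(\tau^n_k(t)).
\end{equation}
Since $Y^n_j$ increases only when $X^n_j=0$, we have $X^n=\Gamma(\psi^n)$, where $\Gamma$ is the Skorohod map of the orthant with reflection matrix $R$. Under (A1), the reflected path and the regulator are Lipschitz continuous functions of the free path in the uniform norm \cite{HRe,DI}. In particular, their oscillations over an interval are at most $C$ times that of the free path.

The formal limit of \eqref{free} is
\begin{equation}\label{lim}
\begin{split}
X&=\Gamma\Bigl(x+\int_0^\cdot a(X(s))\,ds+M\Bigr),\\
M(t)&=\sum_{j\in\cJ}e_jW^A_j\Bigl(\int_0^t\lambda_j(X(s))\,ds\Bigr)
+\sum_{j\in\K}(W^\Phi_j-Re_jW^D_j)\Bigl(\int_0^t\mu_j(X(s))\,ds\Bigr).
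\end{split}
\end{equation}
We write $W_k$ for the part of $W$ that runs on clock $k$, that is, $W^A_j$ or $(W^D_j,W^\Phi_j)$.

\begin{proposition}\label{limit}
Let (A1) and (A2) hold and let $X^n(0)\to x$.
\begin{itemize}
\item[(a)] If $W^n$ converges in distribution to a continuous process, then $(X^n,W^n)$ is tight, and every limit point is continuous and satisfies \eqref{lim}.
\item[(b)] If (A3) holds, then $(X^n,W^n)\Ra(X,W)$. The law $\PP_x$ of the limit is determined by \eqref{lim} and
\begin{equation}\label{ito}
W_k\Bigl(\int_0^t\beta_k(X(s))\,ds\Bigr)=\int_0^t\sqrt{\beta_k(X(s))}\,d\widehat W_k(s),
\end{equation}
where $\widehat W$ is distributed as $W$ and $X$ is the strong solution of the resulting reflected It\^o equation driven by $\widehat W$.
\end{itemize}
\end{proposition}

The proof is in the appendix. It uses martingales due to Daley and Miyazawa \cite{DM}, see also \cite{AM}, which we shall need again. Assume (A3). Let $\mathcal F_t$ be generated by the history of the network up to time $t$, including the full lengths of the inter-renewal intervals in progress. The next renewal epoch is then known in advance. At the $q$th renewal of clock $k$, the pair $(\chi_{k,q},U_{k,q+1})$ is revealed, and it is independent of the past. Hence the processes
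\begin{equation}\label{mart}
\frac1{\sqrt n}\sum_{q\le N_k(n\tau^n_k(t))}(\chi_{k,q}-v_k,\ 1-U_{k,q+1})
\end{equation}
are square integrable martingales, orthogonal for different $k$. The predictable covariation of \eqref{mart} is $N_k(n\tau_k^n(t))/n$ times the covariance matrix of one summand.

\section{Main results}\label{results}

Conditions (A1)--(A3) are in force throughout this section.

\begin{theorem}\label{main}
Let (A1)--(A3) hold. Let $x^*$ be a sensitive point with $x^*_i=0$, let $l$ be an influential station, and let $m\ge1$ be an integer. Let $\tilde Q^n$ solve \eqref{net} with the same primitives as $Q^n$ and with $\tilde Q^n(0)=Q^n(0)+me_l$. Then, for every $\eps>0$ and every sufficiently small $t>0$, there is a neighbourhood of $x^*$ such that
\[
\liminf_{n\to\infty}\PP\Bigl(t^{1+\eps}\sqrt n\le\sup_{s\le t}|\tilde Q^n(s)-Q^n(s)|\le t^{1-\eps}\sqrt n\Bigr)\ge1-\eps
\]
whenever $X^n(0)\to x$, where $x$ belongs to that neighbourhood and $x_i>0$.
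\end{theorem}

\begin{theorem}\label{weak}
Let (A1)--(A3) hold and let the set $\Sigma$ of sensitive points be nonempty. For all $x\in\R^K_+$ and $T>0$, the process $X$ visits $\Sigma$ before time $T$ with positive $\PP_x$-probability, and, for every measurable map $F$,
\[
\PP_x\bigl(X\text{ visits $\Sigma$ before time $T$, and }X=F(W)\text{ on }[0,T]\bigr)=0 .
\]
If $x\in\Sigma$, then the conditional law of $(X(t),\,t\le T)$ given $W$ is a.s.\ nonatomic. In that case \eqref{lim} has uncountably many solutions on $[0,T]$ for almost every $W$.
\end{theorem}

We begin the proof of Theorem \ref{main} with some notation. We omit the superscript $n$, except in $\beta^n_k$, and mark the quantities of the second network with a tilde. Put
\begin{gather*}
\delta=\tilde\tau-\tau,\qquad \Delta_k=V_k(\tilde\tau_k)-V_k(\tau_k),\qquad y=\tilde Y_i-Y_i,\qquad r=Re_i,\\
\xi(t)=\frac{me_l}{\sqrt n}+\int_0^t\bigl(a(\tilde X)-a(X)\bigr)\,ds,\qquad
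D(t)=\sup_{s\le t}\bigl(|\delta(s)|+|\xi(s)|\bigr).
\end{gather*}
Then $\tilde\psi-\psi=\xi+\sum_k\Delta_k$, $D\ge n^{-1/2}$, and $r_i=1-p_{ii}>0$.

Let $I$ be the set of clocks $k$ for which the $i$th coordinate of $v_k$ is nonzero. These clocks drive the flows into and out of station $i$. The $i$th coordinate $V_{k,i}$ of $V_k$ vanishes for $k\notin I$. For $k\in I$, let $\rho_k>0$ be the standard deviation of the $i$th coordinate of $\chi_{k,1}-v_kU_{k,1}$. Let $\Pi$ be the orthogonal projection of $\R^I$ onto the vectors whose coordinates sum to zero. By Definition \ref{sens}, $x^*$ has a neighbourhood $O$ in $\R_+^K$ in which all coordinates except the $i$th are positive and
\begin{equation}\label{nondeg}
\Bigl|\Pi\Bigl(\frac{\nabla\beta_k(x)\cdot r}{\beta_k(x')}\Bigr)_{k\in I}\Bigr|\ge c,\qquad
\Bigl|\Pi\Bigl(\frac{\partial_l\beta_k(x)}{\beta_k(x')}\Bigr)_{k\in I}\Bigr|\ge c,\qquad x,x'\in O.
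\end{equation}

We need a Brownian approximation of the noise whose future is not anticipated by the network. Let $u_0$ be a deterministic bound on all clocks at time $2$.

\begin{lemma}\label{coupling}
For each $n$, the probability space can be chosen so as to carry a filtration $(\cG_t)$ and a standard $(\cG_t)$-Brownian motion $(B_k,\,k\in I)$ with the following properties. The variables $X(t)$, $\tau(t)$ and $V_k(\cdot\wedge\tau_k(t))$ are $\cG_t$-measurable. Let $\cE=\cE(n,H)$ be the event that, for all $u,u'\in[0,u_0]$ and $0\le s\le t\le2$,
\begin{gather}
|V_k(u)-V_k(u')|\le H\omega(|u-u'|+n^{-0.58})\ \text{ for all }k,\qquad |B(t)-B(s)|\le H\omega(t-s),\label{mod}\\
\Bigl|V_{k,i}(\tau_k(t))-V_{k,i}(\tau_k(s))-\rho_k\int_s^t\sqrt{\dot\tau_k}\,dB_k\Bigr|
\le H\bigl(n^{-0.19}\sqrt{t-s}+n^{-0.29}\bigr),\quad k\in I.\label{approx}
\end{gather}
Then $\lim_{H\to\infty}\liminf_{n\to\infty}\PP(\cE)=1$.
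\end{lemma}

The proof is in the appendix. We fix $H$ and $\kappa\in(0,10^{-3}]$. Constants may depend on $H$, $\kappa$, $m$ and the network, but not on $n$ or $x$, and $n$ is taken large. The numerical exponents below have not been optimised.

On $\cE$, for $0\le s\le t\le2$, the Lipschitz property of the Skorohod map and \eqref{clock} give
\begin{align}
|X(t)-X(s)|+|Y(t)-Y(s)|&\le C\omega(t-s+n^{-0.58}),\label{osc}\\
|\tilde X(t)-X(t)|+|\tilde Y(t)-Y(t)|+\textstyle\sum_k|\Delta_k(t)|&\le C\omega(D(t)),\label{lip}\\
|\delta(t)-\delta(s)|+|\xi(t)-\xi(s)|&\le C(t-s+n^{-1/2})\,\omega(D(t)).\label{incr}
\end{align}
The bound \eqref{osc} also holds for the second network. So there is $t_1\in(0,1]$ such that, on $\cE$, both networks stay in $O$ until time $2t_1$, provided $x$ is close enough to $x^*$. We assume this of $x$ from now on. Until that time only station $i$ can be idle, and
\begin{equation}\label{onedim}
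\tilde X-X=\xi+\sum_k\Delta_k+ry,\qquad X_i=\psi_i+r_iY_i,\qquad r_iY_i(t)=\sup_{s\le t}(-\psi_i(s))^+ .
\end{equation}
The last two formulas hold with tildes as well.

The process $\delta$ is not adapted, because the second network may be ahead on some clocks. We therefore introduce
\[
t^-=\max\{s\le t:\ \tilde\tau_k(s)\le\tau_k(t)\text{ for all }k\},\qquad\hat\delta(t)=\delta(t^-).
\]
Up to time $t^-$, the second network uses only primitives that the first has used by time $t$. Hence $\hat\delta$, which is right-continuous, is adapted to both $(\mathcal F_t)$ and $(\cG_t)$. By \eqref{clock} and \eqref{osc}, on $\cE$,
\begin{equation}\label{speed}
\tau_k(t)-\tau_k(s)\ge c(t-s)\quad\text{if }t-s\ge n^{-0.58}.
\end{equation}
Together with \eqref{incr}, this gives
\begin{equation}\label{delay}
t-t^-\le C\bigl(\sup_{s\le t}|\delta(s)|+n^{-0.58}\bigr),\qquad|\delta(t)-\hat\delta(t)|\le CD(t)\,\omega(D(t)).
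\end{equation}
We define the \emph{lag} by
\[
\eta(t)=\Bigl|\Pi\Bigl(\frac{\hat\delta_k(t)}{\beta_k(X(t))}\Bigr)_{k\in I}\Bigr|,
\]
and call a time $t$ \emph{regular} if
\[
D(t)\le\eta(t)^{1-4\kappa}\quad\text{and}\quad X_i(t)\le\eta(t)^{0.45}.
\]
We first show that the extra customers produce a regular time.

\begin{lemma}\label{seed}
Let $\sigma_0=1\wedge\inf\{s:X_i(s)\le n^{-0.23}\}$. For all $\eps,t>0$, if $x$ is close enough to $x^*$ and $x_i>0$, then
\[
\limsup_{n\to\infty}\PP\bigl(\cE\setminus\{\sigma_0\le t,\ \sigma_0\text{ is regular}\}\bigr)\le\eps .
\]
\end{lemma}

\begin{proof}
Put $z=x_i$ and $t_0=Az^2$. By Proposition \ref{limit}, $\psi_i$ converges to a process that starts at $z$, has bounded drift, and has quadratic variation with density between $c$ and $C$. By Brownian scaling we can fix $A$ so that, for all $x$ close enough to $x^*$,
\begin{equation}\label{hit}
\limsup_n\PP\bigl(\cE\setminus\{z^2/A\le\sigma_0<t_0\}\bigr)\le\eps/2 .
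\end{equation}
Let $f$ range over the functions $\beta_k^n$ and the coordinates of $a$. Put $d=C_1t_0n^{-1/2}$, where the constant $C_1$ exceeds $2m\sum_f\sup|\nabla f|$. Let $\zeta$ be the smallest of $t_0$, $\sigma_0$, and the first time at which $|\delta|+|\xi-\xi(0)|=d$. On $\cE$, \eqref{lip} gives $|\tilde X-X|=o(n^{-0.23})$ on $[0,\zeta]$, so neither network is idle there. The coordinates of $\delta$ and $\xi-\xi(0)$ are then the integrals of $f(\tilde X)-f(X)$. We claim that, for large $n$,
\begin{equation}\label{linear}
\EE\,1_{\cE}\sup_{s\le\zeta}\Bigl|\int_0^s\bigl(f(\tilde X)-f(X)\bigr)\,du-s\,\nabla f(x)\cdot\xi(0)\Bigr|\le Ct_0^{3/2}n^{-1/2}.
\end{equation}

By \eqref{mart},
\[
M_k(s)=n^{-1/2}\sum_{q\le N_k(n\tau_k(s))}(\chi_{k,q}-v_kU_{k,q+1})
\]
is an $(\mathcal F_s)$-martingale. On $[0,2]$ it differs from $V_k(\tau_k(s))$ by at most $Cn^{-1/2}\max_{q\le N_k(nu_0)+1}U_{k,q}$, which has $L^2$ norm $o(n^{-1/4})$. Put $s_q=qd$ for $0\le q\le t_0/d+1$. For a large constant $C_2$, let
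\[
o_q=\sqrt d+\sum_k\Bigl(\sup_{s\le2}|V_k(\tau_k(s))-M_k(s)|+\sup_{s\ge0:\,|s-s_q|\le C_2d}|M_k(s)-M_k(s_q)|\Bigr).
\]
The expected number of renewals in a time interval of length $2C_2d$ is at most $C(1+nd)$. So Doob's inequality gives $\EE o_q^2\le Cd$, and
\begin{equation}\label{oq}
\EE\sum_qd\,o_q^2\le Ct_0d,\qquad \EE\max_qo_q\le C\sqrt{t_0}.
\end{equation}
Similarly, $\EE\sup_{s\le t_0}|X(s)-x|\le C\sqrt{t_0}$ for large $n$.

We now work on $\cE$ and at times up to $\zeta$. By \eqref{speed}, $\tilde\tau_k(s)=\tau_k(s')$ for some $s'$ within $Cd$ of $s$. If $C_2$ is large enough, it follows that $|\Delta_k|$, $|\tilde X-X|$, $|\dot\delta|$ and $|X-X(s_q)|$ are at most $Co_q$ on $[s_q^-,s_{q+1}]$. By \eqref{delay}, $|\delta(s_q)-\hat\delta(s_q)|\le Cd\,o_q$. On $[s_q,s_{q+1}]$,
\[
f(\tilde X)-f(X)=\nabla f(X)\cdot\xi+\sum_k\nabla f(X)\cdot\Delta_k+O(o_q^2).
\]
The first term differs from $\nabla f(x)\cdot\xi(0)$ by at most $C(d+n^{-1/2}|X-x|)$. So the first and last terms are consistent with \eqref{linear}.

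For the middle term, fix $k$ and put
\[
\phi=\frac{\nabla f(X)}{\beta^n_k(X)},\qquad\Theta(s)=\int_{\tau_k(s)}^{\tilde\tau_k(s)}\bigl(V_k(u)-M_k(s)\bigr)\,du.
\]
Then $|\Theta(s_q)|\le Cd\,o_q$. A change of variables gives the identity
\begin{multline*}
\int_{s}^{s'}\Delta_k\,d\tilde\tau_k=\Theta(s')-\Theta(s)+\delta_k(s)\bigl(M_k(s')-M_k(s)\bigr)\\
+\int_s^{s'}\bigl(M_k(s')-V_k(\tau_k(u))\bigr)\,d\delta_k(u).
\end{multline*}
Therefore
\begin{multline*}
\int_{s_q}^{s_{q+1}}\nabla f(X)\cdot\Delta_k\,du
=\phi(s_q)\cdot\bigl(\Theta(s_{q+1})-\Theta(s_q)\bigr)\\
+1_{\{|\hat\delta(s_q)|\le d\}}\hat\delta_k(s_q)\,\phi(s_q)\cdot\bigl(M_k(s_{q+1})-M_k(s_q)\bigr)+O(d\,o_q^2).
\end{multline*}
By summation by parts, the partial sums of the first term on the right are $O(d\max_qo_q+\sum_qd\,o_q^2)$. The partial sums of the second term, defined for all $q$, form a martingale whose maximum has $L^2$ norm at most $Cd\sqrt{t_0}$. A final incomplete interval contributes $O(d\max_qo_q)$. Now \eqref{oq} proves \eqref{linear}.

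By Markov's inequality, on $\cE$ outside an event of probability $\eps/2$, all the suprema in \eqref{linear} are at most $Ct_0^{3/2}n^{-1/2}/\eps$. For small $z$, the choice of $C_1$ then gives $|\delta|+|\xi-\xi(0)|<d$ on $[0,\zeta]$. If also $z^2/A\le\sigma_0<t_0$, then $\zeta=\sigma_0$ and $D(\sigma_0)\le Cn^{-1/2}$. By \eqref{nondeg} and \eqref{delay},
\[
\sqrt n\,\eta(\sigma_0)\ge cz^2/A-CA^{3/2}z^3/\eps-o(1).
\]
For small fixed $z>0$, the right-hand side has a positive limit and $t_0\le t$. Thus $\sigma_0$ is regular for large $n$, and \eqref{hit} completes the proof.
\end{proof}

The next lemma will show that a lag $\eta$ changes the cumulative idleness by an amount of order $\sqrt\eta$, and that both signs occur.

\begin{lemma}\label{signs}
Let $S_k$, $k\in I$, be independent driftless Brownian motions starting at zero, with variance parameters in a fixed compact subset of $(0,\infty)$. Let $S=\sum_kS_k$, and let $\alpha$ be the first time at which $S$ exceeds its running minimum by $h$. Write $[u]=(u\vee0)\wedge\alpha$ and
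\[
\Psi(\theta)=\min_{s\in\R}\sum_{k\in I}S_k([s+\theta_k]),\qquad\theta\in\R^I.
\]
Then $\Psi(\theta)=\Psi(\Pi\theta)$. There is $c>0$ such that, if $0<|\Pi\theta|\le ch^2$, then for each choice of sign,
\[
\PP\bigl(\pm(\Psi(0)-\Psi(\theta))\ge c|\Pi\theta|^{1/2}\bigr)\ge c.
\]
\end{lemma}

\begin{proof}
The first assertion follows by shifting $s$. By scaling, we may assume that $\theta=\Pi\theta$, that $|\theta|=1$, that $S$ is standard, and that $h$ is large. Then $\max_k\theta_k-\min_k\theta_k\ge|I|^{-1/2}$. Let $w_k$ be the variance parameter of $S_k$ and put $S_k^\perp=S_k-w_kS$. The Brownian motion $S^\perp$ is independent of $S$, and $\sum_kS_k^\perp=0$. If $t_*$ is the time of the minimum of $S$ on $[0,\alpha]$, then
\begin{equation}\label{twosums}
\Psi(\theta)-\Psi(0)=\min_{-1\le s\le\alpha+1}\Bigl\{\sum_kw_k\bigl(S([s+\theta_k])-S(t_*)\bigr)+\sum_kS_k^\perp([s+\theta_k])\Bigr\}.
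\end{equation}

We claim that, for a constant $A$ and all large $h$, with probability at least $1/2$ we have $3\le t_*\le\alpha-3$ and
\begin{equation}\label{envelope}
A^{-1}\min\bigl(|u-t_*|,|u-t_*|^{1/3}\bigr)\le S(u)-S(t_*)\le A(1+|u-t_*|),\qquad0\le u\le\alpha.
\end{equation}
We use Williams' path decompositions, see \cite[Chapters VII and XII]{RY}. A three-dimensional Bessel process started at zero satisfies these bounds at all times, with time in place of $|u-t_*|$, except on an event whose probability $\eps_A$ tends to zero as $A\to\infty$. The path of $S-S(t_*)$ on $[t_*,\alpha]$ is such a process, run until it hits $h$. Let $T_z$ be the time at which $S$ hits $-z$. Excursions above the minimum that reach height $h$ occur at rate $1/h$. Hence $-S(t_*)$ is exponential with mean $h$, and the law of $S$ on $[0,t_*]$ is
\[
\frac1h\int_0^\infty\PP\bigl(S|_{[0,T_z]}\in\cdot\,,\ T_z<\alpha\bigr)\,dz.
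\]
The reversed path $z+S(T_z-\cdot)$ is a three-dimensional Bessel process run until its last visit to $z$. Splitting the integral at $z=3h$, we see that \eqref{envelope} fails with probability at most $e^{-3}+4\eps_A$. By scaling, $\PP(3\le t_*\le\alpha-3)\to1$ as $h\to\infty$. This proves the claim. We now condition on a path $S$ with these properties.

Take $s=t_*$ in \eqref{twosums}. The first sum is at most $2A$. The second is a centred Gaussian variable with variance $\int w(u)(1-w(u))\,du\ge c$, where $w(u)=\sum_{k:\theta_k>u}w_k$. So $\Psi(\theta)-\Psi(0)\le-1$ with probability at least $c$.

For the other sign, note that for every $s\in[-1,\alpha+1]$ there is $k$ with $|[s+\theta_k]-t_*|\ge c(1+|s-t_*|)$. If $|s-t_*|>2$, any $k$ will do. Otherwise one of the two extreme $\theta_k$ will do. Thus the first sum in \eqref{twosums} is at least $c(1+|s-t_*|)^{1/3}$. Since $\sum_kS_k^\perp=0$, the second sum is bounded in absolute value by $C$ times the oscillation of $S^\perp$ on $[s-1,s+1]\cap\R_+$. Consider the event that, for each integer $q$, the oscillation of $S^\perp$ on $[t_*+q,t_*+q+1]\cap\R_+$ is at most $c'(1+|q|)^{1/3}$. By independence of increments and Gaussian tail bounds, its probability has a positive lower bound for each $c'>0$. For small $c'$, on this event $\Psi(\theta)-\Psi(0)\ge c/2$.
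\end{proof}

A Brownian passage time is a multiple of $\cN^{-2}$, where $\cN$ is standard normal. The following inequality is what keeps the lag away from zero.

\begin{lemma}\label{logar}
Let $e$ and $z$ be vectors with $|e|=1$ and $|z|\le1$, and let $0<\gamma\le1/2$. Then, with absolute constants,
\[
\EE\,|e+z\cN^{-2}|^{-\gamma}\le1-c\gamma|z|^{1/2}1_{\{e\cdot z\ge0\}}+C\gamma^2|z|^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $L=\log|e+z\cN^{-2}|$. We have $\exp(-\gamma L)\le1-\gamma L+\gamma^2L^2\max(1,\exp(-L/2))$. The variable $u=|z|\cN^{-2}$ has density at most $|z|^{1/2}u^{-3/2}$, and $|1-u|\le\exp L\le1+u$. So the last term has expectation at most $C\gamma^2|z|^{1/2}$.

Identify a plane containing $e$ and $z$ with $\mathbb C$, so that $e=1$ and $z=-w^2$. Then
\[
L=\log|\cN-w|+\log|\cN+w|-2\log|\cN|.
\]
Here $|\cN\pm w|\ge|\cN\pm\operatorname{Re}w|$, and the latter is stochastically larger than $|\cN|$. Hence $\EE L\ge0$. If $e\cdot z\ge0$, then $L\ge\frac12\log(1+u^2)$, so $\EE L\ge c\,\PP(\cN^2\le|z|)\ge c|z|^{1/2}$.
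\end{proof}

We come to the main step. Put $\pi(\eta)=\exp(-\sqrt{\log(1/\eta)})$.

\begin{lemma}\label{amplify}
There is $\eta_0>0$, not depending on $n$, with the following property. Let $\sigma$ be a finite $(\cG_t)$-stopping time, $\eta=\eta(\sigma)$, and $A=\{0<\eta\le\eta_0,\ X(\sigma)\in O\}$. There are a finite stopping time $\sigma'\ge\sigma$ and an event $F$ such that $\PP(F^c\mid\cG_\sigma)\le\pi(\eta)$ on $A$, and on $A\cap\cE\cap F\cap\{\sigma\le t_1,\ \sigma\text{ is regular}\}$,
\[
\sigma'\le\sigma+\eta^{1/2-\kappa},\qquad\eta(\sigma')\ge4\eta,\qquad\sigma'\text{ is regular}.
\]
\end{lemma}

\begin{proof}
Off $A$ we put $\sigma'=\sigma$. On $A$, all probabilities are conditional on $\cG_\sigma$, and $\eta_0$ is taken as small as needed.

\emph{Step 1: Brownian cycles.} Put
\[
\ell=\eta^{1/2-\kappa},\qquad h=\eta^{0.3},\qquad J=\lceil\eta^{-0.05-\kappa/4}\rceil,\qquad b_k=\beta_k(X(\sigma)).
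\]
We call $[\sigma,\sigma+\ell]$ the window. For $t\ge\sigma$ let
\[
S_k(t)=\rho_k\sqrt{b_k}\,(B_k(t)-B_k(\sigma)),\qquad S=\sum_{k\in I}S_k,\qquad Z(t)=S(t)-\min_{[\sigma,t]}S.
\]
Let $\alpha_0=\sigma$. Let $\alpha_j'$ be the first time after $\alpha_j$ at which $Z=h$, and let $\alpha_{j+1}$ be the next zero of $Z$. We call $[\alpha_j,\alpha'_j]$ an ascent and $[\alpha_j',\alpha_{j+1}]$ a descent. Given $\cG_{\alpha'_j}$, the length $T_j$ of the descent is distributed as $h^2\varsigma^{-2}\cN^{-2}$, where $\varsigma^2=\sum_{k\in I}\rho_k^2b_k$. Let $F_1$ be the event that the following hold.
\begin{itemize}
\item[(i)] Each of the first $J$ ascents has length at most $\eta^{0.59}$, and its depth $S(\alpha_j)-\min_{[\alpha_j,\alpha_j']}S$ is at least $\eta^{0.4}$.
\item[(ii)] $\alpha_J\le\sigma+\ell$.
\item[(iii)] The parts of the first $J$ descents that follow the first visit of $Z$ to $\eta^{0.4}$ in each of them have total length at most $\eta^{0.6}$.
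\item[(iv)] For $k\in I$, the martingale $L_k=\int_\sigma^\cdot(\sqrt{\dot\tau_k}-\sqrt{b_k})\,dB_k$ satisfies $|L_k(t)-L_k(s)|\le\eta^{-\kappa}(\langle L_k\rangle_t-\langle L_k\rangle_s+\eta^2)^{1/2}$ for $s\le t$ in the window.
\end{itemize}
The length of an ascent has exponential tails on the scale $h^2$, and its depth is exponential with mean $h$. So (i) fails with probability $O(J\eta^{0.1})$. The sum $\sum_{j<J}T_j$ is a Brownian passage time over the distance $Jh$, so it exceeds $\ell/2$ with probability $O(Jh/\sqrt\ell)$. In the same way, (iii) fails with probability $O(J\eta^{0.4}/\eta^{0.3})$. Writing $L_k$ as a time-changed Brownian motion shows that (iv) fails with probability $O(\eta)$. Thus
\begin{equation}\label{F1}
\PP(F_1^c)\le C\eta^{\kappa/4}.
\end{equation}

In Steps 2--4 we argue pathwise on $A\cap\cE\cap F_1\cap\{\sigma\le t_1,\ \sigma\text{ is regular}\}$.

\emph{Step 2: bounds in the window.} By regularity, $n^{-1/2}\le D(\sigma)\le\eta^{1-4\kappa}$. The function $D$ is continuous, and $\ell\,\omega(2\eta^{1-4\kappa})=o(\eta^{1-4\kappa})$. So \eqref{incr}, \eqref{lip} and \eqref{delay} show that, throughout the window,
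\begin{equation}\label{apriori}
\begin{gathered}
D\le2\eta^{1-4\kappa}\le\eta^{0.995},\qquad|\delta-\hat\delta|\le\eta^{1.4},\\
|\tilde X-X|+|y|+\textstyle\sum_k|\Delta_k|\le\eta^{0.497}.
\end{gathered}
\end{equation}
The oscillations of $X,Y,\tilde X,\tilde Y$ over the window are at most $C\omega(\ell)\le\eta^{0.249}$. So is the oscillation of $V_k$ over the smallest interval containing the values taken there by $\tau_k$ and $\tilde\tau_k$. The idle time of each network in the window is therefore at most $Cn^{-1/2}\eta^{0.249}\le\eta^{1.24}$. Outside the idle time of the first network,
\begin{equation}\label{frozen}
|\dot\tau_k-b_k|\le C\eta^{0.249}.
\end{equation}
Hence $\langle L_k\rangle_t-\langle L_k\rangle_s\le C\eta^{0.498}(t-s)+C\eta^{1.24}$. By (iv) and \eqref{approx}, for $k\in I$ and $s\le t$ in the window,
\begin{equation}\label{local}
\bigl|V_{k,i}(\tau_k(t))-V_{k,i}(\tau_k(s))-S_k(t)+S_k(s)\bigr|\le\eta^{0.24}\sqrt{t-s}+\eta^{0.57}.
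\end{equation}
In particular, $\psi_i-\psi_i(\sigma)=S+O(\eta^{0.48})$. Since $X_i(\sigma)\le\eta^{0.45}$, \eqref{onedim} and \eqref{apriori} give
\begin{equation}\label{closeZ}
|X_i-Z|\le\tfrac32\eta^{0.45},\qquad|\tilde X_i-Z|\le\tfrac32\eta^{0.45}.
\end{equation}

\emph{Step 3: the clocks respond only to $y$.} We show that, for $t$ in the window,
\begin{equation}\label{respond}
\delta_k(t)-\delta_k(\sigma)=\bigl(\nabla\beta_k(X(\sigma))\cdot r\bigr)\int_\sigma^ty\,ds+O(\eta^{1.2}).
\end{equation}
By \eqref{clock}, Step 2 and Taylor's formula, the left-hand side equals $\nabla\beta_k(X(\sigma))\cdot\int_\sigma^t(\tilde X-X)\,ds+O(\eta^{1.2})$. We substitute \eqref{onedim}. The integral of $\xi$ is $O(\ell\eta^{0.995})$. For any clock $k$, with $V=V_k-V_k(\tau_k(\sigma))$,
\[
\int_\sigma^t\Delta_k\,d\tau_k=\int_{\tau_k(t)}^{\tilde\tau_k(t)}V\,du-\int_{\tau_k(\sigma)}^{\tilde\tau_k(\sigma)}V\,du-\int_\sigma^tV(\tilde\tau_k)\,d\delta_k .
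\]
Here $|V|\le\eta^{0.249}$. Both $|\delta_k|$ and its total variation over the window are at most $\eta^{0.995}$. So this integral is $O(\eta^{1.2})$. By \eqref{frozen} and the bound on idle time, replacing $d\tau_k$ by $b_k\,ds$ changes it by $O(\eta^{0.497}(\eta^{0.249}\ell+\eta^{1.24}))=O(\eta^{1.2})$. This proves \eqref{respond}.

\emph{Step 4: the value of $y$ on a descent.} Let $\Psi_j$ be the function of Lemma \ref{signs} built from the Brownian motions $S_k(\alpha_j+\cdot)-S_k(\alpha_j)$. On all of $A$, define
\[
\theta^j=\Bigl(\frac{\hat\delta_k(\alpha_j)}{b_k}\Bigr)_{k\in I},\qquad y_j=\frac{\Psi_j(0)-\Psi_j(\theta^j)}{r_i}.
\]
Then $\theta^j$ is $\cG_{\alpha_j}$-measurable and $y_j$ is $\cG_{\alpha'_j}$-measurable. We claim that
\begin{equation}\label{yj}
y(\alpha'_j)=y_j+O(\eta^{0.53}),\qquad j<J.
\end{equation}

Let $s\in[\alpha_j+\eta^{0.9},\alpha'_j-\eta^{0.9}]$. Then each $s+\theta_k^j$ lies in the ascent. By (i), \eqref{incr} and \eqref{apriori}, $\delta(s)=\hat\delta(\alpha_j)+O(\eta^{1.08})$. So \eqref{frozen} and the bound on idle time give $\tilde\tau_k(s)=\tau_k(s+\theta^j_k)+O(\eta^{1.08})$. By \eqref{mod} and \eqref{local},
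\begin{equation}\label{shift}
\tilde\psi_i(s)-\psi_i(\alpha_j)=\sum_{k\in I}\bigl(S_k(s+\theta^j_k)-S_k(\alpha_j)\bigr)+O(\eta^{0.53}).
\end{equation}
The remaining values of $s$ affect neither the infimum of the left-hand side over the ascent nor the minimum defining $\Psi_j(\theta^j)$. Indeed, by \eqref{mod} and \eqref{apriori}, at those values each of the two functions is within $O(\eta^{0.44})$ of $0$ or of $\Psi_j(0)+h$. By (i), both numbers are at least $\Psi_j(0)+\eta^{0.4}$. On the other hand, both infima are at most $\Psi_j(0)+O(\eta^{0.44})$. Thus \eqref{shift} and \eqref{local} yield
\[
\inf_{[\alpha_j,\alpha'_j]}\tilde\psi_i=\psi_i(\alpha_j)+\Psi_j(\theta^j)+O(\eta^{0.53}),\qquad
\inf_{[\alpha_j,\alpha'_j]}\psi_i=\psi_i(\alpha_j)+\Psi_j(0)+O(\eta^{0.53}).
\]
During the ascent, $\tilde\psi_i$ and $\psi_i$ fall by at least $\eta^{0.4}/2$, which exceeds $\tilde X_i(\alpha_j)$ and $X_i(\alpha_j)$ by \eqref{closeZ}. By \eqref{onedim}, the two infima therefore equal $-r_i\tilde Y_i(\alpha'_j)$ and $-r_iY_i(\alpha_j')$. This proves \eqref{yj}.

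By \eqref{closeZ}, neither network is idle during a descent until $Z$ reaches $\eta^{0.4}$, so $y$ is constant until then. The rest of $[\sigma,\alpha_J]$ has length at most $J\eta^{0.59}+\eta^{0.6}\le\eta^{0.539}$. Hence, for $j\le J$,
\[
\int_\sigma^{\alpha_j}y\,ds=\sum_{q<j}y_qT_q+O(\eta^{0.539}\eta^{0.497}+\eta^{0.53}\ell).
\]
Put $g=\Pi(\nabla\beta_k(X(\sigma))\cdot r/b_k)_{k\in I}$. By \eqref{nondeg}, $c\le|g|\le C$ on $A$. From \eqref{respond} and \eqref{apriori} we obtain
\begin{equation}\label{chain}
\Pi\theta^j=\Pi\theta^0+g\sum_{q<j}y_qT_q+O(\eta^{1.02}),\qquad j\le J.
\end{equation}

\emph{Step 5: the lag grows.} We now work on all of $A$. Put $\Lambda=\log(1/\eta)$, and let $y^*_j$ be $y_j$ truncated at $\pm\Lambda^{0.6}|\Pi\theta^j|^{1/2}$. Define
\[
d_0=\Pi\theta^0,\qquad d_{j+1}=d_j+g\,y_j^*T_j,
\]
so that $|d_0|=\eta$. Let $\nu$ be the first $j$ for which one of the following holds:
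\begin{equation}\label{stop}
|d_j|\ge5\eta,\qquad|d_j|\le\eta^{1+\kappa/2},\qquad j=J,\qquad|\Pi\theta^j-d_j|>|d_j|/2.
\end{equation}
Then $\sigma'=\alpha_\nu$ is a finite stopping time.

On $\{j<\nu\}$, $|\Pi\theta^j|$ lies between $|d_j|/2$ and $3|d_j|/2$, so it is positive and $o(h^2)$. By Lemma \ref{signs}, each of the events $\{\pm y^*_j\ge c|d_j|^{1/2}\}$ has probability at least $c$ given $\cG_{\alpha_j}$. We apply Lemma \ref{logar} given $\cG_{\alpha'_j}$, with
\[
e=\frac{d_j}{|d_j|},\qquad z=\frac{g\,y_j^*h^2}{\varsigma^2|d_j|},\qquad\gamma=\Lambda^{-0.4}.
\]
Write $z_j=h|d_j|^{-1/4}$. We always have $|z|^{1/2}\le C\Lambda^{0.3}z_j\le1$. With probability at least $c$ given $\cG_{\alpha_j}$, we also have $e\cdot z\ge0$ and $|z|^{1/2}\ge cz_j$. Hence, on $\{j<\nu\}$,
\[
\EE\bigl(|d_{j+1}|^{-\gamma}\mid\cG_{\alpha_j}\bigr)\le|d_j|^{-\gamma}\bigl(1-c\gamma z_j+C\gamma^2\Lambda^{0.3}z_j\bigr)\le|d_j|^{-\gamma}.
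\]
So $|d_{j\wedge\nu}|^{-\gamma}$ is a supermartingale, and
\begin{equation}\label{collapse}
\PP\bigl(|d_\nu|\le\eta^{1+\kappa/2}\bigr)\le\eta^{\gamma\kappa/2}=\exp(-\kappa\Lambda^{0.6}/2).
\end{equation}

Next, on $\{j<\nu\}$ we have $|d_{j+1}|\ge5\eta$ as soon as $|y_j^*|\ge c\eta^{1/2+\kappa/4}$ and $T_j\ge C\eta^{1/2-\kappa/4}$. Given $\cG_{\alpha_j}$, this has probability at least $ch\eta^{-1/4+\kappa/8}=c\eta^{0.05+\kappa/8}$. Therefore
\begin{equation}\label{stall}
\PP\bigl(\nu=J,\ |d_J|<5\eta\bigr)\le(1-c\eta^{0.05+\kappa/8})^J\le\exp(-c\eta^{-\kappa/8}).
\end{equation}
Let $F$ be $F_1$ with the events in \eqref{collapse} and \eqref{stall} removed. With \eqref{F1}, these bounds give $\PP(F^c)\le\pi(\eta)$.

Finally, consider the event in the statement of the lemma. For $j<\nu$, \eqref{mod} gives $|y_j|\le C\omega(|\Pi\theta^j|)\le C\Lambda^{1/2}|\Pi\theta^j|^{1/2}$, so $y^*_j=y_j$. By \eqref{chain}, $|\Pi\theta^\nu-d_\nu|=O(\eta^{1.02})$. As $|d_\nu|>\eta^{1+\kappa/2}$, the last alternative in \eqref{stop} does not occur. The definition of $F$ then forces $|d_\nu|\ge5\eta$. Replacing $b_k$ by $\beta_k(X(\sigma'))$ changes $\theta^\nu$ by $O(\eta^{1.2})$, so $\eta(\sigma')\ge4\eta$. By (ii), $\sigma'$ lies in the window. By \eqref{apriori} and \eqref{closeZ}, $D(\sigma')\le(4\eta)^{1-4\kappa}$ and $X_i(\sigma')\le(4\eta)^{0.45}$. Thus $\sigma'$ is regular.
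\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Choose $H$ with $\liminf_n\PP(\cE)\ge1-\eps/3$, and $\kappa$ with $(2+\eps/2)(1/2-\kappa)>1$.

On $\cE$, \eqref{incr} gives $D(t)\le Cn^{-1/2}+Ct\,\omega(D(t))$. For small $t$ this implies $D(t)\le Cn^{-1/2}+Ct^2\log(1/t)$. By \eqref{lip}, $\sup_{s\le t}|\tilde X-X|\le Ct\log(1/t)+o(1)$ as $n\to\infty$. This gives the upper bound.

For the lower bound, put $\eta_*=t^{2+\eps/2}$. Let $t\le t_1$ be so small that $\eta_*\le\eta_0$ and
\[
\sum_{j\ge0}\pi(4^{-j}\eta_*)\le\eps/3,\qquad\sum_{j\ge0}(4^{-j}\eta_*)^{1/2-\kappa}\le t/2.
\]
Choose the neighbourhood of $x^*$ by Lemma \ref{seed}, applied with $\eps/3$ and $t/2$. Starting from $\sigma_0$, apply Lemma \ref{amplify} repeatedly to obtain stopping times $\sigma_{q+1}=\sigma_q'$ and events $F^{(q)}$. Let $q_*$ be the first $q$ such that $X(\sigma_q)\notin O$, or $\eta(\sigma_q)\notin(0,\eta_*]$, or $q\ge1$ and $\eta(\sigma_q)<4\eta(\sigma_{q-1})$. Then $q_*$ is finite and $\{q<q_*\}\in\cG_{\sigma_q}$. Since $\pi$ is increasing,
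\[
\PP\Bigl(\bigcup_{q}\bigl(\{q<q_*\}\setminus F^{(q)}\bigr)\Bigr)\le\EE\sum_{q<q_*}\pi(\eta(\sigma_q))\le\eps/3 .
\]

Thus, with probability at least $1-\eps-o(1)$, the event $\cE$ occurs, $\sigma_0\le t/2$ is regular, and $F^{(q)}$ occurs for all $q<q_*$. In that case induction shows that each $\sigma_q$ with $q\le q_*$ is regular and at most $t$, that $X(\sigma_q)\in O$, and that the lag is multiplied by at least four at each step. Hence $\eta(\sigma_{q_*})>\eta_*$. By \eqref{clock},
\[
c\eta_*\le\sup_{s\le t}|\delta(s)|\le Ct\sup_{s\le t}|\tilde X(s)-X(s)|+Cn^{-1/2}.
\]
So $\sup_{s\le t}|\tilde X-X|\ge ct^{1+\eps/2}-o(1)$, which exceeds $t^{1+\eps}$ for small $t$ and large $n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{weak}]
First let $x=x^*\in\Sigma$. Fix an integer $N$ and $\eps>0$. Run $N$ networks with the same primitives and with $0,1,\dots,N-1$ extra customers at an influential station. Apply Theorem \ref{main} to each pair, with $\eps/N^2$ in place of $\eps$ and with a common $t\le T$. The lower bound on the distance does not depend on the limiting initial state. So a diagonal argument gives scaled initial states that converge to $x^*$, and a number $c>0$, such that the $N$ scaled paths on $[0,T]$ are at mutual distances at least $c$ with probability at least $1-2\eps$ for large $n$.

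By Proposition \ref{limit}, these paths and $W^n$ converge along a subsequence to $(X^{(1)},\dots,X^{(N)},W)$, where each $(X^{(q)},W)$ has law $\PP_{x^*}$. With probability at least $1-2\eps$, the $X^{(q)}$ are distinct on $[0,T]$, and then at most one of them equals $F(W)$. Thus
\[
N\,\PP_{x^*}\bigl(X=F(W)\text{ on }[0,T]\bigr)\le1+2N\eps.
\]
Since $N$ and $\eps$ are arbitrary, this probability is zero. An atom of the conditional law of $X$, where one exists, can be selected as a measurable function of $W$. So the conditional law is a.s.\ nonatomic. It is carried by the solutions of \eqref{lim}, which are therefore uncountably many.

For general $x$, let $\sigma$ be the hitting time of a compact subset of $\Sigma$. On $\{\sigma<T\}$, condition on $\widehat W$ up to time $\sigma$. By \eqref{ito} and the strong Markov property, the process $X(\sigma+\cdot)$, together with the increments of the $W_k$ after their clock readings at time $\sigma$, has conditional law $\PP_{X(\sigma)}$. The whole of $W$ is a function of these increments and of the past. By the case already treated, $X=F(W)$ on $[\sigma,T]$ with conditional probability zero. As $\Sigma$ is a countable union of compact sets, the displayed assertion of the theorem follows.

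It remains to show that $\Sigma$ is visited. The free process $x+\int_0^\cdot a(X)\,ds+M$ has bounded drift and a bounded diffusion matrix. This matrix is uniformly elliptic, because the $W_j^D$ are nondegenerate and $R$ is invertible. By the support theorem \cite[Section I.8]{Bass}, the free process stays within any given distance of any continuous path starting at $x$, up to time $T$, with positive probability. Take a path that goes straight from $x$ to a point $x^*\in\Sigma$ with $x_i^*=0$, and then continues in the direction $-Re_i$. During the second part, its reflection stays at $x^*$ and its $i$th regulator increases. By the Lipschitz property, the reflection of any nearby path meets the $i$th face near $x^*$. All points of that face near $x^*$ are sensitive.
\end{proof}

\section{Non-Markovian primitives and examples}\label{appl}

The limit theorem of \cite{LP} requires no independence of the primitives. Its essential hypothesis on them is that $W^n$ converge to a continuous process. We now show that, in the presence of a sensitive point, this hypothesis does not determine the limit of the queue lengths, even if $W$ is the Brownian limit of Poisson primitives.

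\begin{theorem}\label{noinv}
Let (A1) and (A2) hold, let there be a sensitive point, and let $X^n(0)\to x\in\R^K_+$. Let $\PP_x$ be the limit law for some primitives satisfying (A3). Let $\PP'$ be any probability law that is absolutely continuous with respect to $\PP_x$ and gives $W$ the same distribution. Then there are primitives, in general mutually dependent and varying with $n$, for which the law of $(X^n,W^n)$ converges to $\PP'$.

The resulting limits of $X^n$ include a continuum of distinct laws. If $x$ is sensitive, they include laws at total variation distance arbitrarily close to one from the law of the reflected diffusion.
\end{theorem}

\begin{proof}
Approximate $d\PP'/d\PP_x$ in $L^1(\PP_x)$ by bounded continuous positive functions $f_q$. Since $(X^n,W^n)$ is a function of the primitives, we may reweight the law of the primitives by $f_q(X^n,W^n)/\EE f_q(X^n,W^n)$. By Proposition \ref{limit}, the law of $(X^n,W^n)$ then converges to the law whose density with respect to $\PP_x$ is proportional to $f_q$. Letting $q=q(n)$ grow slowly enough proves the first assertion.

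By Theorem \ref{weak}, there is a function $\varphi=\varphi(X)$ with values in $[0,1]$ for which $\EE_x\mathbf{Var}(\varphi\mid W)>0$. For $|s|\le1$, the density $1+s(\varphi-\EE_x(\varphi\mid W))$ preserves the law of $W$. It changes the mean of $\varphi$ by $s\,\EE_x\mathbf{Var}(\varphi\mid W)$, so the laws of $X$ obtained in this way are distinct.

If $x$ is sensitive, the conditional law $\nu_W$ of $X$ given $W$ is nonatomic. Partition the path space into countably many Borel cells of small diameter. Let $G$ be a random union of cells, each included independently with probability $\eps$. Given $W$, the variable $\nu_W(G)$ has mean $\eps$. Its variance is at most the sum of the squared $\nu_W$-masses of the cells, which tends to zero with the diameter. So there is a fixed set $G$ with $\PP_x(\eps/2<\nu_W(G)<2\eps)\ge1-\eps$. Define $\PP'$ by conditioning $\nu_W$ on $G$ whenever $\nu_W(G)>0$, and leaving it unchanged otherwise. Then $\PP_x(X\in G)\le3\eps$, while $\PP'(X\in G)\ge1-\eps$.
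\end{proof}

For Markovian networks, a customer who arrives at a positive time can have an effect of order $\sqrt n$ whatever the initial state.

\begin{cor}
Let (A1)--(A3) hold with exponential inter-renewal times. Let $l$ be an influential station for some sensitive point, and let $X^n(0)\to x\in\R_+^K$. Fix $0<s<T$. Let $\tilde Q^n$ use the same primitives and initial state as $Q^n$, with one customer added to station $l$ at time $s$. Then, for some $c>0$,
\[
\liminf_{n\to\infty}\PP\Bigl(\sup_{t\le T}|\tilde Q^n(t)-Q^n(t)|\ge c\sqrt n\Bigr)>0.
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{main} with $\eps=1/2$ and a small $t\le T-s$. Take a closed ball in the interior of the orthant that lies in the resulting neighbourhood. The conclusion of the theorem holds along every convergent sequence of initial states in the ball, hence uniformly over the ball. By the support theorem, $X(s)$ lies in the interior of the ball with positive probability. The Markov property at time $s$ completes the proof.
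\end{proof}

\begin{remark}
Take two stations in tandem, with $p_{12}=1$, $\lambda_1=\mu_1=1$, $\lambda_2(x)=2-e^{-x_2}$ and $\mu_2(x)=3-e^{-x_2}$. Every point $(x_1,0)$ with $x_1>0$ is sensitive, and station $2$ is influential.

More generally, suppose that each $\mu_j$ depends only on $x_j$. On the $i$th face, for $j\ne i$,
\[
\nabla\log\frac{\mu_j}{\mu_i}\cdot Re_i=-p_{ij}\frac{\mu'_j(x_j)}{\mu_j(x_j)}-(1-p_{ii})\frac{\mu_i'(0)}{\mu_i(0)}.
\]
So sensitive points exist if the service rates are nondecreasing and $\mu_i'(0)>0$ at one station that is fed by another.

If $\cJ=\K$ and $P$ has a positive off-diagonal entry, then the functions $\mu$ allowed by (A2), with $\lambda=R\mu$, form an open subset of $C^2_b$. Those that have a sensitive point are open and dense in it, since the condition is that one derivative be nonzero.
\end{remark}

\begin{remark}\label{prop}
Some condition on the ratios of the rates is necessary. Suppose that (A1) and (A2) hold with $\mu(x)=\varphi(x)\mu(0)$ for a scalar function $\varphi$. This is automatic when $K=1$. In the time $\int_0^t\varphi(X)\,ds$, equation \eqref{lim} becomes a reflected equation with the Lipschitz drift $a/\varphi$ and a prescribed forcing term. It therefore has a unique solution for every continuous $W$. By Proposition \ref{limit}(a), convergence of $W^n$ to any continuous process implies convergence of $X^n$. Moreover, two networks with the same primitives and the same limiting initial state then stay within $o(\sqrt n)$ of each other on bounded time intervals, in probability.
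\end{remark}

\begin{remark}
The primitives in Theorem \ref{noinv} are in general dependent on one another. We do not know whether mutually independent primitives with Brownian limits always lead to the reflected diffusion.
\end{remark}

\section*{Appendix}

\begin{proof}[\bf Proof of Proposition \ref{limit}]
(a) Jointly with $W^n$, the process $V^n_k$ converges to $e_jW^A_j$ for the arrival clock of $j$, and to $W^\Phi_j-Re_jW^D_j$ for its service clock. The clocks are uniformly Lipschitz continuous and $a$ is bounded. By \eqref{free} and the continuity of the Skorohod map, $(X^n,Y^n,\tau^n,W^n)$ is tight and has continuous limit points. In particular, $Y^n/\sqrt n\to0$. So \eqref{clock} gives $\tau_k=\int_0^\cdot\beta_k(X)\,ds$ in the limit, and \eqref{lim} follows.

(b) The last coordinate of \eqref{mart} differs from $(N_k(n\tau^n_k)-n\tau_k^n)/\sqrt n$ by at most $n^{-1/2}$ times the longest inter-renewal interval begun so far. Hence, along a convergent subsequence, \eqref{mart} converges to $(0,W^A_j(\tau_k))$ or $(W_j^\Phi(\tau_k),W^D_j(\tau_k))$. Since $\tau^n_k(t)\le Ct$, these martingales and their predictable covariations have moments of all orders bounded in $n$. So the $W_k(\tau_k)$ are orthogonal continuous martingales in the filtration generated by them and $X$. The covariation of $W_k(\tau_k)$ is $\tau_k$ times the covariance matrix of $W_k(1)$.

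By L\'evy's theorem, the processes $\widehat W_k=\int_0^\cdot\beta_k(X)^{-1/2}\,dW_k(\tau_k)$ form a Brownian motion distributed as $W$, and \eqref{ito} holds. Thus $X$ solves a reflected It\^o equation with Lipschitz coefficients and a Lipschitz Skorohod map. Such an equation has a pathwise unique strong solution. Each $\tau_k$ increases strictly to infinity, so \eqref{ito} determines $W$ from $\widehat W$. The law of $(X,W)$ is therefore unique.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{coupling}]
Fix $k\in I$. Divide the pairs $(U_{k,q},\chi_{k,q})$ into consecutive blocks of $L=\lceil n^{0.4}\rceil$ pairs. Block $j\ge0$ occupies an interval $(a_j,a_{j+1}]$ of scaled clock time, with $a_0=0$. The variable $\zeta_j=\sqrt n\,(V_{k,i}(a_{j+1})-V_{k,i}(a_j))$ is a sum of $L$ i.i.d.\ centred variables with variance $\rho_k^2$ and exponential moments. By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}, one block can be coupled with a standard normal variable $\cN$ so that
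\[
\PP\bigl(|\zeta_0-\rho_k\sqrt L\,\cN|>C\log L+z\bigr)\le Ce^{-cz},\qquad z\ge0.
\]

We use this coupling with a delay of one block. Let $w_k$, $k\in I$, be independent standard Brownian motions. Let $\cG_0$ be independent of them and carry block $0$ of each clock in $I$, the primitives of the other clocks, and a supply of independent uniform variables. Once blocks $0,\dots,j$ of clock $k$ have been constructed, put
\[
\cN_j=\frac{w_k(a_{j+1})-w_k(a_j)}{\sqrt{a_{j+1}-a_j}}.
\]
With a new uniform variable, draw block $j+1$ from the conditional law of a block given $\cN=\cN_j$. Block $j$, and hence $a_{j+1}$, is determined by $\cG_0$ and by $w_k$ up to time $a_j$. So the $\cN_j$ are i.i.d.\ standard normal and independent of $\cG_0$. The primitives therefore have the law required by (A3).

The difference $\zeta_{j+1}-\rho_k\sqrt n\,(w_k(a_{j+1})-w_k(a_j))$ is the sum of
\[
\zeta_{j+1}-\rho_k\sqrt L\,\cN_j\qquad\text{and}\qquad\rho_k\bigl(\sqrt L-\sqrt{n(a_{j+1}-a_j)}\bigr)\cN_j .
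\]
Each of these is a martingale difference sequence with $L^p$ norms $O(\log n)$ for every $p$. By Burkholder's inequality and a union bound, the following hold for the first $n$ blocks with probability tending to one. Every sum of $q$ consecutive differences is at most $n^{0.004}\sqrt q$ in absolute value. Every block has length between $L/(2n)$ and $2L/n$. The oscillations of $V_{k,i}$ and $w_k$ over each block are at most $n^{-0.295}$. Consequently, with probability tending to one,
\[
\bigl|V_{k,i}(u)-V_{k,i}(u')-\rho_k(w_k(u)-w_k(u'))\bigr|\le n^{-0.19}\sqrt{|u-u'|}+n^{-0.29},\qquad u,u'\le u_0.\tag{$*$}
\]
Together with L\'evy's modulus of continuity, this gives the first bound in \eqref{mod} for $V_{k,i}$. That bound concerns only the law of the primitives. So the same argument, applied separately to each coordinate of each $V_k$ that does not vanish identically, gives it in full.

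Let $w'_k$, $k\in I$, be further independent Brownian motions. Let $(\cG_t)$ be the usual augmentation of the filtration generated by $\cG_0$, the $w_k(\cdot\wedge\tau_k(t))$ and the $w'_k(\cdot\wedge t)$. At each time the current block of every clock is known, so the measurability assertions hold. Consider the successive epochs at which some clock reaches a renewal point. There are finitely many in a bounded interval. At each epoch, the next epoch and the constant clock speeds until then are known. By induction over the epochs, the increments of the $w_k$ beyond the current clock readings are independent Brownian motions, independent of the past.

Between epochs put $dB_k=\dot\tau_k^{-1/2}\,dw_k(\tau_k)$ if $\dot\tau_k>0$, and $dB_k=dw'_k$ otherwise. Then $B$ is a standard $(\cG_t)$-Brownian motion and $w_k(\tau_k)=\int_0^\cdot\sqrt{\dot\tau_k}\,dB_k$. Now \eqref{approx} follows from $(*)$, and the second bound in \eqref{mod} is L\'evy's modulus of continuity.
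\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} R. Atar and M. Miyazawa. Heavy traffic limit with discontinuous coefficients via a non-standard semimartingale decomposition. arXiv:2502.16467, 2025.

\bibitem{AS} R. Atar and S. Saha. A note on non-existence of diffusion limits for serve-the-longest-queue when the buffers are equal in size. \emph{Electron. Commun. Probab.}, 21, no.~2, 2016.

\bibitem{Bass} R. F. Bass. \emph{Diffusions and Elliptic Operators}. Springer, 1998.

\bibitem{BB} R. F. Bass and K. Burdzy. Pathwise non-uniqueness for Brownian motion in a quadrant with oblique reflection. arXiv:2405.06144, 2024.

\bibitem{BGK} D. Bernard, K. Gaw\c{e}dzki, and A. Kupiainen. Slow modes in passive advection. \emph{J. Stat. Phys.}, 90:519--569, 1998.

\bibitem{DN} J. G. Dai and V. Nguyen. On the convergence of multiclass queueing networks in heavy traffic. \emph{Ann. Appl. Probab.}, 4:26--42, 1994.

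\bibitem{DM} D. J. Daley and M. Miyazawa. A martingale view of Blackwell's renewal theorem and its extensions to a general counting process. \emph{J. Appl. Probab.}, 56:602--623, 2019.

\bibitem{DI} P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics Stochastics Rep.}, 35:31--62, 1991.

\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{HRe} J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an orthant. \emph{Ann. Probab.}, 9:302--308, 1981.

\bibitem{HR} E. Hess-Childs and K. Rowan. Sharp pathwise nonuniqueness for additive SDEs. arXiv:2604.23883, 2026.

\bibitem{KMT} J. Koml\'os, P. Major, and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw. Gebiete}, 34:33--58, 1976.

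\bibitem{Kur} T. G. Kurtz. Weak and strong solutions of general stochastic models. \emph{Electron. Commun. Probab.}, 19, no.~58, 2014.

\bibitem{Kus} H. J. Kushner. \emph{Heavy Traffic Analysis of Controlled Queueing and Communication Networks}. Springer, 2001.

\bibitem{LP} C. Lee and A. A. Puhalskii. Non-Markovian state dependent networks in critical loading. arXiv:1212.4078, 2012.

\bibitem{MP} A. Mandelbaum and G. Pats. State-dependent stochastic networks. Part I: Approximations and applications with continuous diffusion limits. \emph{Ann. Appl. Probab.}, 8:569--646, 1998.

\bibitem{Miy} M. Miyazawa. Partially state-dependent generalized Jackson network and its heavy traffic limit: Nonstandard semimartingale approaches. arXiv:2612.05658, 2026.

\bibitem{Rei} M. I. Reiman. Open queueing networks in heavy traffic. \emph{Math. Oper. Res.}, 9:441--458, 1984.

\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

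\bibitem{Yam} K. Yamada. Diffusion approximation for open state-dependent queueing networks in the heavy traffic situation. \emph{Ann. Appl. Probab.}, 5:958--982, 1995.

\end{thebibliography}

\end{document}
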